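# Deep Equilibrium Models Need Between Two and Four Moments, Depending on the Input Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep equilibrium model (DEQ) defines a function only if its fixed-point equation has one solution for each input. For random weights, this is usually deduced from a spectral norm bound, which requires a finite fourth moment. We determine how many moments are really needed. For a DEQ of width $m$ with a bounded smooth activation such as Tanh, and inputs of dimension $p=m^\gamma$, the threshold is
$$\alpha_*(\gamma)=\frac{4}{2-\gamma}.$$
With more than $\alpha_*$ moments and the usual variance condition, the equilibrium is unique and globally attracting for all inputs in a large ball simultaneously, even when the spectral norm diverges. With heavier tails, inputs with several equilibria occur arbitrarily close to any given data point, however small the variance. The threshold interpolates between the two moments that control the spectral radius of a random matrix and the four that control its norm.

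## 1 Introduction

DEQs (Bai et al., 2019) compute their features by solving a nonlinear equation. Ling et al. (2024) showed that, on high-dimensional Gaussian mixtures, the kernels of a random DEQ are close to those of a shallow explicit network. An explicit network always has exactly one output. To guarantee the same for the DEQ, they assume that its recurrent weight matrix $A\in\mathbb R^{m\times m}$ has i.i.d. entries with a finite fourth moment. Then $\|A\|\approx2\sqrt m$, and the layer is a contraction at small variance.

Without a fourth moment, $\|A\|/\sqrt m$ is unbounded (Bai et al., 1988). Yet the spectral radius of $A/\sqrt m$ tends to one under a second moment alone (Bordenave et al., 2022), so a *linear* DEQ remains well-posed. This raises two questions:

- *does a nonlinear DEQ need the fourth moment*, and
- *if not, what determines the number of moments it needs?*

We show that the answer depends on the input dimension $p$, although $p$ appears nowhere in $A$. A very large weight is harmless unless a signal can return through the network from its target neuron to its source. An input can open such a route by changing the slopes of the other neurons, and its power to do so grows like $\sqrt p$.

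### 1.1 Our Contributions

1. Theorem 3.1 proves well-posedness with more than $4/(2-\gamma)$ moments, uniformly over inputs and initial states. For the iteration started at zero, it also doubles the admissible weight scale, to the optimal value.
2. Theorem 3.3 proves that uniqueness fails below the same threshold. In particular, the exponent four of Ling et al. (2024) cannot be lowered when $p$ is comparable to $m$.
3. The main tool, Proposition B.1, is a norm built from the large entries of $A$. In this norm, the layer contracts every vector that can be computed from the rows of $A$ in few steps and with little side information.

### 1.2 Related Works

**Well-posedness of DEQs.** Winston and Kolter (2020) and El Ghaoui et al. (2021) give deterministic sufficient conditions for uniqueness. Gao et al. (2023) and Ling et al. (2024) use spectral norm bounds for random weights. Agarwala and Schoenholz (2022) study how stability depends on the matrix ensemble. These works do not provide uniqueness for i.i.d. weights without a fourth moment.

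**Heavy-tailed matrices and networks.** Bordenave et al. (2018, 2022) control the spectral radius without a fourth moment. Rebrova and Vershynin (2018) restore a bounded norm by deleting a small submatrix. We also isolate exceptional neurons, but must put them back. Berlyand et al. (2025) numerically observe multiple fixed points for weights such as Cauchy, and Touboul (2026) studies universality of mean-field limits, including heavy-tailed couplings. To our knowledge, a moment threshold governed by the input dimension has not appeared before.

**Techniques.** We borrow the rectangle property from communication complexity (Kushilevitz and Nisan, 1997), description-length arguments from adaptive data analysis (Dwork et al., 2015), and self-normalized exponential bounds (Delyon, 2009). The lower bound uses Talagrand's minoration for Bernoulli processes and Neeman's (2014) extension of Borell's inequality.

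## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $A_j$ for row $j$ of $A$, and $\odot$ for the entrywise product. Squares, square roots, absolute values and inequalities of vectors are entrywise. "With high probability" (w.h.p.) means with probability tending to one as $m\to\infty$.

**Definition 2.1 (DEQ).** Given $A\in\mathbb R^{m\times m}$, $B\in\mathbb R^{m\times p}$ and constants $\sigma_a,\sigma_b>0$, the forward iteration at $x\in\mathbb R^p$ is
$$z^{(l)}=\frac1{\sqrt m}\,\phi\big(\sigma_aAz^{(l-1)}+\sigma_bBx\big).\tag{1}$$
An *equilibrium* is a fixed point of this map.

**Assumption 2.2 (Weights).** The entries of $A$ are independent copies of a fixed random variable $\zeta$ with $\mathbb E\zeta=0$, $\mathbb E\zeta^2=1$ and $\mathbb E|\zeta|^\alpha<\infty$, where $\alpha\in(2,4]$. The matrix $B$ is independent of $A$ and has i.i.d. standard Gaussian entries.

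**Assumption 2.3 (Activation).** The function $\phi$ is bounded and $L$-Lipschitz, and $\phi'$ is Lipschitz. There is a point $\theta$ with $\phi(\theta)=0$ and $\phi'(\theta)\ne0$.

This covers Tanh, erf and the centered sigmoid. The law of $\zeta$ need not be symmetric or continuous.

## 3 Main Results

Section 3.1 gives the sufficient condition for well-posedness and Section 3.2 its converse. Throughout, $\alpha_*(\gamma)=4/(2-\gamma)$.

### 3.1 Well-posedness above the Threshold

The following result is proved in Appendix B.

**Theorem 3.1 (Uniform well-posedness).** Let Assumptions 2.2 and 2.3 hold. Suppose that $p\le m^\gamma$ with $\gamma\in[0,1)$, and that $\alpha>\alpha_*(\gamma)$. Then w.h.p. the following hold simultaneously for all $x\in\mathbb R^p$ with $\|x\|\le m$.

1. If $\sigma_aL<1$, the iteration (1) started at zero converges to a locally attracting equilibrium. Its Jacobian has spectral radius at most $\sigma_aL+o(1)$.
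2. If $\sigma_aL<1/2$, this is the only equilibrium, and (1) converges to it from every initial state.

The variance condition in part 2 is exactly that of Ling et al. (2024).

**Remark 3.2 (On the constant).** Part 1 is optimal. For Tanh at $x=0$, the Jacobian at the origin is $\sigma_aA/\sqrt m$, whose spectral radius tends to $\sigma_a$ (Bordenave et al., 2022).

### 3.2 Multiple Equilibria below the Threshold

The converse is proved in Appendix C.

**Theorem 3.3 (Non-uniqueness near any data point).** Let Assumptions 2.2 and 2.3 hold, with $0<\sigma_aL<1/2$. Suppose that $p\ge m^\gamma$ with $\gamma\in(0,1)$, and that
$$t^{\alpha_*(\gamma)}\,\mathbb P(|\zeta|>t)\to\infty\qquad(t\to\infty).$$
Fix $\delta>0$ and deterministic $x_0\in\mathbb R^p$ with $\|x_0\|=O(1)$. Then w.h.p. some input $x$ with $\|x-x_0\|\le\delta$ has at least two equilibria.

By conditioning, $x_0$ may be a sample from the Gaussian mixture of Ling et al. (2024). The sample itself has a unique equilibrium w.h.p., by Theorem 3.1 applied to the line it spans. Testing the network at that sample therefore does not reveal the failure.

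**Example 3.4 (Tanh DEQ with power-law weights).** Let $\mathbb P(|\zeta|>t)=t^{-a+o(1)}$ with $2<a<4$, let $0<\sigma_a<1/2$, and fix $\varepsilon>0$. W.h.p., the equilibrium is unique throughout the unit ball if $p\le m^{2-4/a-\varepsilon}$, and is not if $p\ge m^{2-4/a+\varepsilon}$. For Student weights with three degrees of freedom, the transition is at $p=m^{2/3}$.

**Remark 3.5 (On certificates).** Norm, monotonicity and Perron–Frobenius conditions on $A$ imply uniqueness for every bias vector in $\mathbb R^m$. Taking $p=m$ in Theorem 3.3 shows that this conclusion is false for the weights of Example 3.4. No such condition can prove Theorem 3.1.

**Remark 3.6 (Intuition for the exponent).** In Example 3.4, the largest entry of $A/\sqrt m$ is about $m^{2/a-1/2}$. The gain of the return route through the other neurons is about $m^{-1/2}$ at a typical input, and $\sqrt{p/m}$ at the worst input. The worst loop gain reaches one at $p=m^{2-4/a}$.

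## 4 Conclusion

The number of moments a random DEQ needs rises continuously from two to four as its input dimension grows from a constant to its width. Our results leave open the exact boundary case, unbounded or nonsmooth activations such as ReLU, and global uniqueness for $1/2\le\sigma_aL<1$.

# Supplementary Material

## A Preliminaries

Put $y=\sqrt m\,z/L$, $\sigma=\sigma_aL$ and $M=\sigma A/\sqrt m$, and replace $\phi$ by $\phi/L$. Then $\phi$ is 1-Lipschitz and the layer becomes
$$F_b(y)=\phi(My+b),\qquad b=\sigma_bBx.$$
W.h.p. $\max_{ij}|A_{ij}|\le m$, and hence $\|M\|\le m^2$.

The letters $c,C$ denote positive constants and $K$ denotes a constant power of $\log m$. All may change from line to line. We write $f\lesssim g$ for $f\le Kg$. A quantity is *negligible* if it is $O(e^{-c\log^3m})$. Set $T=\lceil\log^3m\rceil$.

### A.1 Vectors of low complexity

A *protocol* runs for at most $K$ rounds. In each round, every row of $A$ announces one bit, determined by that row and all earlier announcements. The output is a function of the transcript $\pi$.

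A random set of vectors has *complexity $d$*, where $d\ge1$, if there is a deterministic list of at most $e^{Kd}$ protocols such that, w.h.p., every vector in the set is within a uniformly negligible distance of some output. Concatenating protocols shows that differences of such vectors also have complexity $d$.

We use the following *rounding principle*. Suppose that at most $K$ vectors are computed successively. The $j$th coordinate of each is a function of $A_j$, the earlier vectors, and $Kd$ indices and real parameters. Suppose also that all values, parameters and Lipschitz constants are at most $e^K$ w.h.p. Then the set of results, over all choices of indices and parameters, has complexity $d$. To see this, put the parameters on a grid and let the rows announce their rounded coordinates. Errors grow by at most $e^{O(K^2)}$, so polylogarithmically many digits suffice.

**Lemma A.1 (Decoupling).** Consider a list of $e^{Kd}$ protocols. For each, let $f_j\ge0$ be functions such that
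$$\mathbb P\big(f_j(A_j,\pi)>s\big)\le3me^{-s/16}\qquad(s\ge0)\tag{2}$$
for every *fixed* bit array $\pi$. There is a power $K'$ of $\log m$ such that, with probability at least $1-m^{-10}$, the *actual* transcript of every protocol satisfies
$$\sum_j\big(f_j(A_j,\pi)-K'\big)_+\le K'd.$$

*Proof.* By (2), $\mathbb Ee^{f_j/32}\le4m$ for fixed $\pi$. Fix a set $U$ of rows and condition on the others. The transcript is determined by the announcements of $U$, so it takes at most $2^{K|U|}$ values. Summing over these values gives
$$\mathbb E\prod_{j\in U}e^{f_j/32}\le(2^K4m)^{|U|}$$
for the actual transcript. Hence, for $K'$ large enough,
$$\mathbb Ee^{\sum_j(f_j-K')_+/32}\le\mathbb E\prod_j\big(1+e^{(f_j-K')/32}\big)\le\big(1+2^K4me^{-K'/32}\big)^m\le e.$$
Apply Markov's inequality and a union bound, enlarging $K'$ if necessary. ∎

### A.2 One heavy-tailed row

The inequality $e^{t-t^2}\le1+t+t^2$ gives, for independent $Z_i$ and real $s$,
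$$\mathbb E\exp\Big(s\sum_i(Z_i-\mathbb EZ_i)-s^2\sum_iZ_i^2\Big)\le\exp\Big(s^2\sum_i\mathbb EZ_i^2\Big).\tag{3}$$

**Lemma A.2.** Let $X_1,\dots,X_m$ be i.i.d. and centered, with variance $\varsigma^2$. Let $v^2\le w$ be deterministic vectors. There are nonnegative variables $k=k(X,w)$ and $\eta=\eta(X,v,w)$, both obeying the tail bound (2), such that
$$\langle X,v\rangle^2\le9k\sum_i(X_i^2+\varsigma^2)w_i+3\eta\,\varsigma^2\|w\|_1.$$

It will matter that $k$ does not depend on $v$.

*Proof.* The case $\varsigma^2\|w\|_1=0$ is trivial, so normalize $\varsigma^2\|w\|_1=1$. Put $Y_i=X_i^2w_i$. Let $k\le m$ be the least positive integer $u$ with $\sum_i\min(Y_i,1/u)\le3$. Since
$$\mathbb E\exp\sum_i\min(uY_i,1)\le e^{(e-1)u},$$
we have $\mathbb P(k>u)\le e^{-u}$ for integers $u\ge1$.

Let $Z_{i,u}=X_iv_i1_{Y_i\le1/u}$ and $\mu_u=\sum_i\mathbb EZ_{i,u}$. As $X_i$ is centered,
$$|\mu_u|\le\sum_i\mathbb E\big[\sqrt{Y_i}\,1_{Y_i>1/u}\big]\le\sqrt u.$$
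Define $\eta=(\sum_iZ_{i,k}-\mu_k)^2$. On $\{k=u\}$ we have $\sum_iZ_{i,u}^2\le3$, and always $\sum_i\mathbb EZ_{i,u}^2\le1$. Thus (3) and a union bound over $u$ give $\mathbb P(\eta>s)\le2me^{-s/16}$.

At most $3k$ indices have $Y_i>1/k$. By Cauchy–Schwarz,
$$|\langle X,v\rangle|\le\Big(3k\sum_iY_i\Big)^{1/2}+\sqrt k+\sqrt\eta.$$
Squaring proves the claim. ∎

### A.3 Exceptional neurons

Fix $\beta\in(2,\alpha)$ and put $\nu=\alpha/\beta\in(1,2)$. Let $r^0\ge\mathbf 1$ be a deterministic vector with $\sum_i(r^0_i)^\nu=O(m)$. Define
$$P_{ij}=\frac{1+|A_{ij}|^\beta}{m\log m},\qquad\Gamma=(I-P)^{-1},\qquad r=(I-2P)^{-1}r^0,\qquad\ell=\Gamma^\top\mathbf 1,$$
$$S_d=\big\{i:\ r_i\ell_i>(m/d)\log^2m\big\}.$$
Thus $S_d$ collects the neurons through which paths of large total weight pass.

**Lemma A.3.** For deterministic $d\in[1,m]$, the following hold w.h.p.

(a) The spectral radius of $4P$ is below one, the entries of $(I-4P)^{-1}$ are at most $m^2$, $\sum_ir_i^\nu\lesssim m$, and $|S_d|<d$.

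(b) If $r^0=\mathbf 1$, then $|S_d|\le d^\nu m^{2-2\nu}$.

*Proof.* Give the edge $(i,j)$ weight $4P_{ij}$, and give each path or cycle the product of its edge weights. Each edge weight has $L^\nu$ norm $\mu/m$, where $\mu=O(1/\log m)$.

The total weight of all simple cycles has mean at most $\sum_{k\ge1}\mu^k$, so it is at most $1/4$ w.h.p. Expand determinants over collections of disjoint cycles. Every principal minor of $I-4zP$, for complex $|z|\le1$, is then within $e^{1/4}-1<1/3$ of one. This proves the spectral radius bound.

By Cramer's rule, $(I-4P)^{-1}_{ij}$ is a sum over self-avoiding paths from $i$ to $j$, each weight being multiplied by a ratio of principal minors. It is therefore at most twice the total weight of those paths.

Let $\bar r_i$ be the total weight of self-avoiding paths starting at $i$, each multiplied by $r^0$ at its endpoint. Let $\bar\ell_i$ be the total weight of those ending at $i$. Both include the trivial path. Then $r\le2\bar r$ and $\ell\le2\bar\ell$.

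Minkowski's inequality gives $\|\bar r_i\|_{L^\nu}\le r_i^0+O(1)$ and $\|\bar\ell_i\|_{L^\nu}\le2$. Hence, w.h.p.,
$$\sum_i(\bar r_i^\nu+\bar\ell_i^\nu)\le m\log m.\tag{4}$$
Comparing power series, we also get
$$\sum_ir_i\ell_i=\mathbf 1^\top\Gamma r\le\mathbf 1^\top(I-4P)^{-1}r^0\le2m\log m.$$
These bounds prove (a).

For (b), delete vertex $i$ and denote the resulting path sums by $\bar r^{(i)},\bar\ell^{(i)}$. Then
$$\bar r_i=1+\sum_{j\ne i}4P_{ij}\bar r_j^{(i)},\qquad\bar\ell_i=1+\sum_{j\ne i}4P_{ji}\bar\ell_j^{(i)}.$$
Condition on the matrix without row and column $i$, and suppose that it satisfies the analogue of (4). This is implied by (4) itself.

The two displayed variables are now independent, with means $O(1)$. The von Bahr–Esseen inequality states that $\mathbb E|\sum Z_j|^\nu\le2\sum\mathbb E|Z_j|^\nu$ for independent centered $Z_j$. It bounds their centered $\nu$th moments by $O(m^{1-\nu})$. By independence, the same bound holds for their product. Markov's inequality yields
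$$\mathbb P\big(i\in S_d\text{ and (4) holds}\big)\le Cm^{1-\nu}\big((m/d)\log^2m\big)^{-\nu}.$$
Sum over $i$ and apply Markov's inequality again. ∎

We will use that $r\ge\mathbf 1$ and $Pr\le r/2$, so that $\Gamma r\le2r$.

## B Proof of Theorem 3.1

### B.1 A norm in which the layer contracts

Fix $d\in[1,m]$ and put $W=S_d^c$. Write $v_W$ for $v$ with its coordinates outside $W$ set to zero. On vectors supported on $W$, let $\|\cdot\|_*$ be the norm whose unit ball is
$$\big\{v:\ v^2\le r+\Gamma(r\odot q)\text{ for some }q\ge0\text{ supported on }W\text{ with }\|q\|_1\le d\big\}.$$
This set is convex, and the norm is monotone in $|v|$. Since $\|\Gamma(r\odot q)\|_1=\sum_i\ell_ir_iq_i\le m\log^2m$,
$$\|v\|\lesssim\sqrt m\,\|v\|_*,\qquad\|v\|_*\le\max_i|v_i|/\sqrt{r_i}\le\|v\|_\infty.\tag{5}$$

Split $A/\sqrt m=G_s+H_s$, where $\sqrt m\,G_s$ has entries $A_{ij}1_{|A_{ij}|\le s}-\mathbb E[\zeta1_{|\zeta|\le s}]$. Fix $\epsilon\in(0,1/10]$ and set
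$$\tau=m^\epsilon,\qquad\kappa=\beta/2-1,\qquad\lambda=\tau^{\kappa/3},\qquad N(v)=\frac{\|v\|}{\sqrt m}+\lambda^{-2}\|v\|_*.$$

**Proposition B.1.** Let $\mathcal V$ be a set of complexity $d$ whose elements are supported on $W$. W.h.p., uniformly over $v\in\mathcal V$ and up to negligible additive errors,
$$\|(H_\tau v)_W\|\lesssim\sqrt m\,\lambda^{-3}\|v\|_*,\tag{6}$$
$$N\big((Mv)_W\big)\le(2\sigma+o(1))\,N(v).\tag{7}$$
If $d\le m^{1-5\epsilon}$, then $2\sigma$ can be replaced by $\sigma$.

*Proof.* Enlarge the list of protocols by allowing any set of fewer than $d$ output coordinates to be zeroed. Since $|S_d|<d$, it suffices to treat exact outputs $v$ supported on $W$. We first show that, for $s\in\{\lambda,\tau\}$,
$$\|(G_sv)_W\|_*\lesssim s\|v\|/\sqrt m,\qquad\|(H_sv)_W\|_*\lesssim s^{-\kappa}\|v\|_*.\tag{8}$$

**The small entries.** For fixed $v\ne0$, Hoeffding's inequality shows that
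$$f_j=\frac{m(G_sv)_j^2}{s^2\|v\|^2}\quad\text{satisfies}\quad\mathbb P(f_j>t)\le2e^{-t/2}.\tag{9}$$
Lemma A.1 gives $f_j\le K+q_j$ with $q\ge0$ and $\|q\|_1\lesssim d$. Since $r\ge\mathbf 1$ and $\Gamma\ge I$ entrywise, the first bound in (8) follows.

**The large entries.** By homogeneity let $\|v\|_*=1$, with witness $q$. For $n=2,4,\dots,2^{\lceil\log_2d\rceil}$, put $V_n=\{i:q_i>d/n\}\subset W$. Then $|V_n|<n$ and $q\le\mathbf 1+\sum_n(2d/n)\mathbf 1_{V_n}$. Define
$$w^1=r,\qquad w^n=\frac dn\,\Gamma(r\odot\mathbf 1_{V_n}),$$
omitting empty sets $V_n$. We have $v^2\le3\sum_nw^n$, and each $w=w^n$, including $n=1$, satisfies
$$Pw\le w,\qquad w\le2dr/n,\qquad\|w\|_1\lesssim m,\qquad\|(\sqrt w)_W\|_*\le1.\tag{10}$$

By Lemma A.3(a), truncating the series for $r$ and $\Gamma$ after $T$ terms causes negligible error. Also $w^n\ge m^{-2}$. Hence a positive vector $\hat w^n$, within a factor two of $w^n$, is produced by one of only $e^{Kn}$ protocols, indexed by the possible sets $V_n$.

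Write $v=\sum_nv^n$ by assigning coordinate $i$ to an index $n$ that maximizes $\hat w_i^n$. Then $(v^n)^2\lesssim\hat w^n$. The pair $(v^n,\hat w^n)$ is produced by one of $e^{Kd}$ protocols.

Apply Lemma A.2 to row $j$ of $\sqrt m\,H_s$, with envelope $\hat w^n$ and the largest multiple of $v^n$ whose square it dominates. The entries $X_i$ of this row obey $X_i^2+\mathbb EX_i^2\le Cs^{-2\kappa}(1+|A_{ji}|^\beta)$. Thus
$$s^{2\kappa}(H_sv^n)_j^2\lesssim k_j(Pw^n)_j+\eta_j.$$
Now apply Lemma A.1, using the shorter list for $k_j$ and the longer list for $\eta_j$:
$$\sum_j(k_j-K)_+\lesssim n,\qquad\sum_j(\eta_j-K)_+\lesssim d.$$
Together with (10), this gives
$$s^{2\kappa}(H_sv^n)_j^2\lesssim w_j^n+r_j+r_jq_j',\qquad q_j'=\frac dn(k_j-K)_++(\eta_j-K)_+,$$
where $\|q'\|_1\lesssim d$. Restrict to $W$ and sum over the $O(\log m)$ values of $n$. This proves (8), and (6) follows from (5).

**Combining the two norms.** We have $\|G_\tau\|\le2+o(1)$ w.h.p. Indeed, for fixed $s$, $\|G_s\|\le2+o(1)$ by Yin et al. (1988). By Seginer (2000), the expected norm of an i.i.d. centered matrix is at most a universal constant times the expected largest Euclidean norm of a row or column. With Hoeffding's inequality for these squared norms, this gives
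$$\mathbb E\|G_\tau-G_s\|\le C\big(\mathbb E[\zeta^21_{|\zeta|>s}]\big)^{1/2}+o(1),$$
and we let $s\to\infty$.

Splitting $M$ first at $\tau$ and then at $\lambda$, we obtain
$$\|(Mv)_W\|/\sqrt m\le(2\sigma+o(1))\|v\|/\sqrt m+K\lambda^{-3}\|v\|_*,$$
$$\|(Mv)_W\|_*\le K\lambda\|v\|/\sqrt m+K\lambda^{-\kappa}\|v\|_*.$$
Adding $\lambda^{-2}$ times the second inequality to the first proves (7).

**The improved constant.** It remains to show that $\|G_\tau v\|\le1+o(1)$ for unit outputs $v$ when $d\le m^{1-5\epsilon}$. Let $g_j$ be row $j$ of $\sqrt m\,G_\tau$, viewed as a column vector.

Given the first $t$ rounds of a protocol, the rows are independent. Row $j$ is conditioned on the set $E_j^t$ of values consistent with its announcements. Put $\iota_j^t=-\log\mathbb P(E_j^t)$. This is nondecreasing in $t$, and we drop the superscript at the last round.

For a fixed transcript, $\iota_j1_{A_j\in E_j}$ exceeds $s$ with probability at most $e^{-s}$. By Lemma A.1, at most $d$ rows have $\iota_j>K_0$, for a suitable power $K_0$ of $\log m$. Define
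$$C_j^t=1_{\iota_j^t\le K_0}\,\mathbb E[g_jg_j^\top\mid E_j^t].$$
The tail bound (9) gives $\mathbb Ee^{f_j/4}\le3$. By Jensen's inequality, $\|C_j^t\|\le\Lambda:=4\tau^2(K_0+\log3)$.

Given the first $t$ rounds, the matrices $C_j^{t+1}$ are independent, with means at most $C_j^t$ in the semidefinite order. By the matrix Hoeffding inequality (Tropp, 2012), the largest eigenvalue of their centered sum exceeds $s$ with probability at most $me^{-s^2/(8m\Lambda^2)}$. Taking a union bound over rounds and protocols, we get
$$\Big\|\sum_jC_j\Big\|\le m+K\tau^2\sqrt{md}.$$

Given the whole transcript, $v$ is fixed and the rows are independent. Scalar Hoeffding therefore gives, for all protocols,
$$\sum_j1_{\iota_j\le K_0}\min\big(\langle g_j,v\rangle^2,\Lambda\big)\le m+K\tau^2\sqrt{md}.$$
The omitted part of $\sum_j\langle g_j,v\rangle^2$ is at most $d\Lambda+\sum_j(\langle g_j,v\rangle^2-\Lambda)_+$. For $K_0$ large, this is $\lesssim\tau^2d$ by (9) and Lemma A.1. All error terms are $o(m)$. ∎

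### B.2 The iteration started at zero

Choose $\beta$ close enough to $2$ that $\nu(2-\gamma)>2$, which is possible because $\alpha>\alpha_*(\gamma)$. Take $r^0=\mathbf 1$ and $\epsilon=(1-\gamma)/10$. By Lemma A.3(b), $S_{m^\gamma}$ is empty w.h.p.

Condition on $B$. We use only that $b$ ranges over vectors of norm at most $m^2$ in a fixed subspace of dimension at most $m^\gamma$. Fix $\sigma<\rho<\rho'<1$.

By the rounding principle, the vectors $y^t=F_b^t(0)$ with $t\le T+1$ have complexity $m^\gamma$. Their increments $v^t=y^{t+1}-y^t$ satisfy $|v^{t+1}|\le|Mv^t|$. Proposition B.1 gives $N(v^{t+1})\le\rho N(v^t)$ up to a negligible error. So $F_b(\bar y)-\bar y$ is negligible, where $\bar y=y^T$.

Let $\bar J=F_b'(\bar y)$. The vectors $\bar J^te_i$, for $t\le T$ and basis vectors $e_i$, also have complexity $m^\gamma$ and satisfy the same entrywise inequality. Choose $T_1=O(\log m)$ with $4m\rho^{T_1}\le(\rho')^{T_1}\le1/2$. Proposition B.1 and $N(e_i)\le2$ give
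$$\|\bar J^t\|\le3m\rho^t\qquad(t\le T_1).\tag{11}$$

Let $\mathcal O_b$ be the closed ball of radius $e^{-\log^{5/2}m}$ about $\bar y$. Both $F_b$ and $F_b'$ have Lipschitz constants polynomial in $m$. Hence, on $\mathcal O_b$, the derivative of $F_b^{T_1}$ differs from $\bar J^{T_1}$ by at most $e^{-\log^{5/2}m+O(\log^2m)}$. Its norm is thus at most $(\rho')^{T_1}$.

Since $F_b^{T_1}$ moves $\bar y$ negligibly, it is a contraction of $\mathcal O_b$ into itself. Its fixed point $y^*$ is negligibly far from $\bar y$. The point $F_b(y^*)$ also lies in $\mathcal O_b$ and is fixed by $F_b^{T_1}$, so it equals $y^*$.

Thus $y^*$ is an equilibrium that attracts $\mathcal O_b$, and its Jacobian has spectral radius at most $\rho'$. As $\rho'>\sigma$ is arbitrary, part 1 follows.

### B.3 Arbitrary initial states

Now let $\sigma<1/2$. We show that orbits lose complexity in finitely many stages. Put
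$$d_0=m,\qquad d_{k+1}=\max(m^\gamma,\,m^{1-\nu}d_k).$$
Then $d_{k_*}=m^\gamma$ for a constant $k_*$. Lemma A.3(b) gives $|S_{d_k}|\le d_{k+1}$ for all $k\le k_*$, w.h.p.

We claim that $\mathcal Y_k=\bigcup_bF_b^{kT+1}(\mathbb R^m)$ has complexity $d_k$. For $k=0$, this holds because $\phi$ is bounded.

Assume the claim for $k$. Take $y^0\in F_b^{kT+1}(\mathbb R^m)$ and its orbit $y^0,\dots,y^T$, which stays in $\mathcal Y_k$. With $S=S_{d_k}$ and $W=S^c$, define a second sequence by
$$\tilde y_S^t=y_S^t,\qquad\tilde y_W^0=0,\qquad\tilde y_W^{t+1}=F_b(\tilde y^t)_W.$$
It is computed row by row from $b$, the set $S$, and $(T+1)|S|$ bounded numbers. It therefore has complexity $d_{k+1}$.

The differences $v^t=y^t-\tilde y^t$ have complexity $d_k$, are supported on $W$, and satisfy $|v^{t+1}|\le|(Mv^t)_W|$. By (7), $v^T$ is negligible. This proves the claim for $k+1$.

At $k=k_*$ the set $S$ is empty, so $\tilde y^T=F_b^T(0)=\bar y$. Every orbit therefore enters $\mathcal O_b$ and converges to $y^*$. This proves part 2. ∎

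## C Proof of Theorem 3.3

We construct an equilibrium at which $\det(I-F_b')<0$. A degree argument then forces another.

### C.1 Two reductions

**From inputs to biases.** Condition on $b^0=\sigma_bBx_0$. W.h.p. $\|b^0\|=O(\sqrt m)$ and $\|b^0\|_\infty\le\log m$, and all estimates below are uniform over such $b^0$. Put $\delta'=\sigma_b\delta$ and
$$\mathcal B_A=\{\xi\in\mathbb R^m:\ F_{b^0+\delta'\xi}\text{ has at least two fixed points}\}.$$
It suffices to prove that, w.h.p.,
$$\mathcal B_A\text{ has standard Gaussian measure at least }e^{-m^\gamma/10}.\tag{12}$$

To see this, we use the following theorem of Neeman (2014). Let $X_1,\dots,X_k$ be jointly Gaussian standard vectors in $\mathbb R^m$ with $\mathbb E[X_iX_j^\top]=c_{ij}I$ and all $c_{ij}\ge0$. Among measurable sets $E_i$ of prescribed Gaussian measures, $\mathbb P(X_i\in E_i\text{ for all }i)$ is maximized by parallel half-spaces.

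Choose a $(p-1)$-dimensional subspace orthogonal to $x_0$, with an orthonormal basis. On this subspace, $B$ is independent of $(A,b^0)$. Apply the theorem to $E_i=\mathcal B_A^c$ and $X_i=Be_i$, where the $e_i$ are unit vectors in the positive orthant, and let these vectors become dense. Under (12), the probability that no $Be_i$ lies in $\mathcal B_A$ is at most
$$\mathbb P\big(\|g_+\|\le\sqrt{m^\gamma/5}\big),\qquad g\sim\mathcal N(0,I_{p-1}).$$
This tends to zero, since $\|g_+\|^2/p\to1/2$. Some $x=x_0+\delta e_i$ is then the required input.

**Planting a large weight.** By the tail assumption, there is $\omega\to\infty$ such that $m^2\,\mathbb P(|\zeta|>t_0)\to\infty$ for $t_0=\omega m^{1-\gamma/2}$. Choose an off-diagonal entry uniformly and resample it conditionally on $|\zeta|>t_0$.

The likelihood ratio of the new matrix law is the number of off-diagonal entries exceeding $t_0$ in modulus, divided by its mean. It tends to one in $L^2$, so the total variation distance tends to zero. After relabeling, we may therefore assume that $|A_{12}|>t_0$, while the other entries are independent of $A_{12}$ and remain i.i.d. We still have $|A_{12}|\le m$ w.h.p.

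### C.2 The response of the other neurons

Let $R=\{3,\dots,m\}$, $M'=M_{RR}$, $u=A_{R1}$ and $u'=A_{R2}$. For standard Gaussian $\xi\in\mathbb R^R$, consider the subnetwork
$$y=\phi(h),\qquad h=M'y+b_R^0+\delta'\xi.$$
Put $D=\operatorname{diag}\phi'(h)$ and define its responses to neurons 1 and 2 by
$$v=(I-DM')^{-1}Du,\qquad v'=(I-DM')^{-1}Du'.$$
Below, $G_\tau,H_\tau$ and $r$ refer to this subnetwork. Its width $m-2$ changes the normalization only by a factor $1+o(1)$.

Condition on $u,u',\xi$. Appendix B with $\gamma=0$ shows that, w.h.p., the equilibrium is unique and $DM'$ has spectral radius below one. By (11), $\sum_t\|\bar J^t\|=O(m)$, and the terms beyond $T$ have negligible sum. Also, $DM'-\bar J$ is negligible. It follows that $\|(I-DM')^{-1}\|\le m^2$, and that $y,v,v'$ have complexity one.

Apply Proposition B.1 with $d=1$ and $r^0=\mathbf 1+u^2+(u')^2$. This vector is admissible w.h.p. because $2\nu<\alpha$. We will choose $\epsilon$ small below. By Lemma A.3(a), $S_1$ is empty.

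We have $|v|\le|u|+|M'v|$, and $N(u)=O(1)$ by (5). Hence (7) gives $N(v)=O(1)$, and likewise for $v'$. For $d=1$, the definition of the norm gives $v^2\le3\|v\|_*^2\,r$. Together with (6), we obtain
$$\|v\|+\|v'\|\le C\sqrt m,\qquad v^2\le C\lambda^4r,\qquad\|H_\tau y\|+\|H_\tau v\|\lesssim\sqrt m/\lambda.\tag{13}$$

Call $\xi$ *good* if uniqueness, the two bounds on $DM'$, and (13) hold. This property does not involve rows 1 and 2 of $A$.

Put $n=c_0m^\gamma$, where $c_0\in(0,1)$ will be chosen last. No other constant will depend on $c_0$. Draw $\lceil e^n\rceil$ independent copies of $\xi$. By Markov's inequality, at least half are good w.h.p.

**Lemma C.1 (Separation).** W.h.p., the responses of any two good samples satisfy $\|v-\tilde v\|\ge c\sqrt m$.

*Proof.* Condition on $A_{RR},u,u'$. We may assume that $\bar M=\sigma G_\tau$ has norm at most a constant $\rho<1$, that $\|u\|^2\ge m/2$, and that $\sum_k|u_k|^\alpha=O(m)$.

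Fix a good $\xi$ and put $g=u+M'v$, so that $v=Dg$. By (13), $u$ differs from $(I-\bar MD)g$ by $o(\sqrt m)$ in norm. Therefore $\|g\|=\Theta(\sqrt m)$ and $\langle u,g\rangle\ge cm$.

Hölder's inequality gives $\sum_k|g_k|^{\alpha'}\ge cm$, where $\alpha'=\alpha/(\alpha-1)<2$. Since $\|g\|^2=O(m)$, there is a set $U$ of at least $cm$ indices on which $|g_k|\ge c$.

For a second good sample, marked by tildes, we have $(D-\tilde D)g=(v-\tilde v)-\tilde DM'(v-\tilde v)$. Hence
$$c\,\big\|(\phi'(h)-\phi'(\tilde h))_U\big\|\le2\|v-\tilde v\|+o(\sqrt m).\tag{14}$$

For arbitrary $\tilde\xi$, let $\bar h$ be the unique solution of $\bar h=\bar M\phi(\bar h)+b_R^0+\delta'\tilde\xi$. If $\tilde\xi$ is good, (13) gives $\|\bar h-\tilde h\|=o(\sqrt m)$. The derivative of $\bar h$ with respect to $\tilde\xi$ has the form $\delta'(I-E)^{-1}$ with $\|E\|\le\rho$. Its norm is at most $\delta'/(1-\rho)$, and its diagonal entries are at least $\delta'(1-\rho)/4$.

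Since $\mathbb E\|\bar h\|^2=O(m)$, at least half the indices $k\in U$ have $\mathbb E\bar h_k^2=O(1)$. Fix such a $k$. With probability at least $1/2$ over the other coordinates of $\tilde\xi$, the value of $\bar h_k$ at $\tilde\xi_k=0$ is $O(1)$. The derivative bounds then show that $\bar h_k$ has a density bounded below on each fixed compact interval. As $\phi'$ is continuous and nonconstant, $\operatorname{Var}\phi'(\bar h_k)\ge c$.

Thus $\Psi=\|(\phi'(h)-\phi'(\bar h))_U\|$ is an $O(1)$-Lipschitz function of $\tilde\xi$ with $\mathbb E\Psi^2\ge cm$. By Gaussian concentration, $\Psi\ge c\sqrt m$ with probability at least $1-e^{-cm}$. Since $n=o(m)$, we can take a union bound over pairs and conclude by (14). ∎

### C.3 A large return gain

Let $a=\operatorname{sign}(A_{12})A_{2R}$ and $Z=\max\langle a,v\rangle$, with the maximum over good samples. Condition on everything except $A_{2R}$. We claim that, w.h.p.,
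$$Z\ge c\sqrt{mn}.\tag{15}$$

Couple each $a_k$ with a sign $\varepsilon_k$ such that $\mathbb E[\varepsilon_k\mid a_k]=1_{a_k>0}-\mathbb P(a_k>0)$. These signs are independent and uniform, and $\mathbb E[a_k\mid\varepsilon_k]=\varepsilon_k\mathbb E\zeta_+$. By Jensen's inequality,
$$\mathbb EZ\ge c\,\mathbb E\max\langle\varepsilon,v\rangle.$$

We use two facts about Bernoulli processes (Talagrand, 2014, Chapter 5).

- Clipping all coordinates to an interval $[-s,s]$ does not increase $\mathbb E\max\langle\varepsilon,v\rangle$.
- For $k$ vectors with mutual distances at least $\Delta$ and coordinates bounded by $s$, this expectation is at least $c\min(\Delta\sqrt{\log k},\,\Delta^2/s)$.

Clip at $s=m^{(1-\gamma)/2}$. By (13) and Lemma A.3(a), the squared clipping error is at most
$$s^{2-2\nu}\sum_k|v_k|^{2\nu}\lesssim s^{2-2\nu}\lambda^{4\nu}m,$$
which is $o(m)$ when $\epsilon$ is small. The separation in Lemma C.1 survives clipping, so $\mathbb EZ\ge c\sqrt{mn}$.

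The Efron–Stein inequality and (13) give $\operatorname{Var}Z\le C\lambda^4\|r\|_1$. This is $o(mn)$ when $\epsilon$ is small, which proves (15).

We also need that, w.h.p., all good samples satisfy
$$|M_{iR}\,y|\le C\sqrt n\qquad(i=1,2).\tag{16}$$
Apply (3) with $Z_k=M_{ik}y_k$ and $s=\pm\sqrt n$. Since $y$ is bounded, $\sum_kZ_k^2=O(1)$ on the high-probability event $\|A_{iR}\|^2\le2m$. For $C$ large, the probability that this event holds and a given sample violates (16) is at most $2e^{-2n}$. A union bound proves (16).

Given $A$, call $\xi$ *successful* if it is good, satisfies (16), and has $\langle a,v\rangle\ge c\sqrt{mn}$. One of the $\lceil e^n\rceil$ samples is successful w.h.p. Consequently, w.h.p. over $A$, the successful $\xi$ have Gaussian measure at least $e^{-2n}$.

### C.4 Closing the loop

Fix a successful $\xi$ and choose the two remaining biases as $b_i=\theta-M_{iR}\,y$ for $i=1,2$. Since $\phi(\theta)=0$, the vector $(0,0,y)$ is an equilibrium of the full network. Let $J$ be its Jacobian.

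The block $I-DM'$ of $I-J$ has positive determinant. Its Schur complement is $I_2-\phi'(\theta)Q$, where
$$Q_{i1}=M_{i1}+\frac{\sigma^2}{m}A_{iR}\,v,\qquad Q_{i2}=M_{i2}+\frac{\sigma^2}{m}A_{iR}\,v'.$$
W.h.p. $|A_{11}|,|A_{21}|,|A_{22}|\le\log m$. By (13) and Cauchy–Schwarz, $Q_{11}$, $Q_{22}$ and $Q_{12}-M_{12}$ are $O(1)$. On the other hand,
$$|M_{12}|\ge\sigma\omega\,m^{(1-\gamma)/2},\qquad\operatorname{sign}(M_{12})\,Q_{21}\ge c\sqrt{n/m}.$$
Thus $Q_{12}Q_{21}\to+\infty$. The Schur complement has determinant at most $-1$ for large $m$, and so $\det(I-J)<0$.

Block inversion bounds $\|(I-J)^{-1}\|$ by a power of $m$. The derivative of $F_b$ has a polynomial Lipschitz constant in $(y,b)$. By the quantitative inverse function theorem, an equilibrium with $\det(I-J)<0$ persists when $b_1$ and $b_2$ move by at most $m^{-C}$.

Since $F_b$ is bounded, the map $y\mapsto y-F_b(y)$ has Brouwer degree $+1$ on a large ball. A zero of index $-1$ cannot be its only zero. Each of these biases therefore has at least two equilibria.

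By (16), the corresponding coordinates $\xi_i=(b_i-b_i^0)/\delta'$, for $i=1,2$, fill a square of side at least $m^{-C}$ within distance $C\sqrt n$ of the origin. Integrating over successful $\xi$, the Gaussian measure of $\mathcal B_A$ is at least
$$e^{-2n}\,m^{-C}e^{-Cn}\ge e^{-C'n}$$
for large $m$. Choosing $c_0\le1/(10C')$ gives (12) and completes the proof. ∎
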